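# A Tight Tradeoff Between Height and Search Cost for k Nearest Neighbor Trees Based on Ordered Partitions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The ordered partition of Kim and Park is a search tree of height $d$ whose cost appeared, in simulations, to be constant and almost free of the distribution. We determine how far any tree of this kind can have these properties. Let $n$ training samples and a test sample be drawn independently from a density in a fixed dimension $d\ge2$. Each node may cut its cell into any number of slabs along any axis. Nodes are rejected by the distance to their cells, and the cost counts visited nodes and distance calculations. For heights $d\le h\le c\ln n$, where $c>0$ depends on $d$, the least expected cost under the worst density is $\Theta(k+(hn^{1/h})^{d-1})$. The lower bound holds even if the density is known. For fixed $h$, cuts in arbitrary directions save at most $d-2$ levels, and none in the plane.**

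*Index Terms*—**Branch and bound, k nearest neighbors, lower bounds, ordered partition, search tree, tree height.**

## I. Introduction

Nearest neighbor rules are valued because they need no model of the underlying distribution. One would like the same to be true of the algorithms that find the neighbors. Most analyses of expected search time, however, assume that the density is close to uniform, at least locally.

Friedman *et al.* [1] argued that the k-d tree needs logarithmic expected time. Bentley *et al.* [2] obtained constant expected time with a regular grid when the density is nearly uniform.

Kim and Park [3] replaced the grid by slabs holding equal numbers of samples, cut along each axis in turn. Their tree, the ordered partition, has height $d$, and a hash lookup selects the first son of a node. They derived a constant bound for the uniform distribution and concluded from simulations that the method depends little on the distribution. McNames [4] used a similar tree in which each node chooses its own direction.

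Arya *et al.* [5] found approximate neighbors among arbitrary samples in logarithmic time, using cells more general than boxes. Dickerson *et al.* [6] proved an $O(\log^{d-1}n)$ packing bound for k-d trees that always cut the longest side. Both trees have logarithmic height.

As for lower bounds, Arya and Fu [7] proved the sliding-midpoint tree optimal within a class of algorithms for approximate search with uniform test samples. Arya [8] gave tradeoffs between size and height for binary partitions of line segments. Bazzani and Dasgupta [9] proved lower bounds for the median k-d tree when $d$ grows with $n$. We know of no earlier result that determines the best search cost for a given height.

This correspondence shows that, for axis-parallel trees of height $h$ with $d\le h\le c\ln n$, the best expected cost under the worst density has order

$$k+\left(hn^{1/h}\right)^{d-1}. \tag{1}$$

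The upper bound adapts the longest-side rule and the packing argument of [6]. The lower bound rests on two ideas. First, a node must make many cuts to reduce the search quickly, and then a test sample meets many thin slabs. Second, the training samples can be distributed so that each such slab poses a search problem of one dimension less.

Section II defines the trees and gives the construction. Section III proves (1). Section IV treats oblique cuts and restricted densities, and concludes.

## II. Search Procedure

Let $n$ training samples and a test sample $q$ be drawn independently from a distribution $\mu$ with a density on $\mathbb R^d$, where $d\ge2$. For $1\le k\le n$, let $r_k$ be the Euclidean distance from $q$ to its $k$th nearest training sample.

A *search tree* is a finite tree in which every node has a box as its *cell*. The cell of the root is $\mathbb R^d$. A nonterminal node selects an axis and partitions its side on that axis into intervals, one for each son. A terminal node stores the samples in its cell. The axes, the numbers of sons, and the cuts are unrestricted.

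The ordered partition is such a tree of height $d$ once the gaps between its terminal nodes are added as empty terminal nodes. This changes the cost defined below by at most a constant factor.

*Preprocessing:* The following procedure, applied to the root with $P=\lceil n^{1/h}\rceil$, builds the tree used for the upper bound. Side lengths may be infinite.

```
procedure BUILD(node) ;
begin
   if node holds at most one sample then make it terminal
   else begin
      let L1 >= L2 be the two greatest side lengths of its cell ;
      cut a side of length L1 into parts of nearly equal counts ;
      if L2 is finite then
         for each part of length at least 2*L2 do begin
            divide it into intervals with lengths in [L2, 2*L2) ;
            merge each run of consecutive empty intervals
         end ;
      for each resulting interval do BUILD(its son)
   end
end ;
```

A node with $m$ samples is cut, strictly between sample coordinates, into $\min(P,m)$ nonempty parts with at most $\lceil m/P\rceil$ samples each. Hence the height is at most $h$. Each nonterminal node has at least two nonempty sons, and at most two empty sons per nonempty one. The tree therefore has $O(n)$ nodes.

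For example, let $P=2$, and let the cell $[0,1]\times[0,20]$ hold samples with second coordinates 0.5, 1.5, 2.5, and 17.5. After a cut at 2, the sons may be taken as $[0,1]$, $(1,2]$, $(2,3]$, $(3,17]$, $(17,18]$, and $(18,20]$.

*Searching:* Give each nonterminal node weight $w=1$, and each terminal node weight one plus its number of samples. The *cost* is

$$N=\sum\{w(v):\text{ the cell of }v\text{ meets the open ball }B(q,r_k)\}. \tag{2}$$

A search that rejects nodes by the distance to their cells, as in [3], must visit all these nodes. Conversely, a search in order of increasing cell distance visits only cells meeting the closed ball, and our upper bound holds for that ball. Locating the first son and ordering the pending nodes are not charged.

## III. Performance Analysis

All constants in this section depend only on $d$.

We use one cited result. Suppose that a class of sets cuts out at most $\Pi$ subsets from any $2n$ points. Let $n(A)$ count how many of $n$ independent samples from a distribution $\nu$ fall in $A$. By the relative deviation inequality of Vapnik and Chervonenkis [10], the probability that some $A$ in the class has $\nu(A)-n(A)/n>\epsilon\sqrt{\nu(A)}$ is at most $4\Pi e^{-n\epsilon^2/4}$. Take $n\epsilon^2=4\ln(4n\Pi)$ and use $\epsilon\sqrt\nu\le(\nu+\epsilon^2)/2$. With probability at least $1-1/n$, every $A$ in the class then satisfies

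$$n(A)\ge \tfrac12\,n\nu(A)-2\ln(4n\Pi). \tag{3}$$

*Upper Bound, Large Cells:* Consider the tree of Section II and a closed ball of radius $r>0$ about $q$. Call a node *large* if $L_1>2r$, and call an axis *long* for a node if its side on that axis exceeds $r$. The large nodes meeting the ball form a subtree. Divide it into *blocks*, the maximal connected sets of nodes with the same long axes.

Within a block only long axes are cut. Hence two of its nodes, neither an ancestor of the other, have disjoint projections on the long axes. Each projection contains a cube of side $r$ inside the cube of side $4r$ about the projection of $q$. A block is thus a union of at most $4^d$ downward paths, and has $O(h)$ nodes.

If a node has at least two long axes, then $L_2>r$. A son that loses a long axis must therefore be a whole part, and there are at most $P$ such sons. Consequently, there are $O((hP)^{d-j})$ blocks with $j$ long axes.

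If a node has just one long axis, then $L_2\le r$, so none of its nonempty sons is large. Such a block has at most $1+4^d$ nodes. The number of large nodes meeting the ball is therefore

$$O\Big((hP)^{d-1}+\sum_{j=2}^d h(hP)^{d-j}\Big)=O\big((hP)^{d-1}\big). \tag{4}$$

*Upper Bound, Small Cells:* Following Stone [11], cover $\mathbb R^d$ by $O(1)$ polyhedral cones of angular diameter at most $60^\circ$. A *sector* is a translate of one of these cones intersected with a closed ball about its apex. Sectors have $\Pi=n^{O(1)}$. Fix training samples for which (3) holds for all sectors, with $\nu=\mu$.

Suppose that $|q-y|<r_k$, and take a sector with apex $y$ and radius $|q-y|$ that contains $q$. All its points are within $|q-y|$ of $q$, so it holds fewer than $k$ samples. By (3), its measure is $O((k+\ln n)/n)$. Sectors with the same apex and cone are nested, so for every $y$,

$$\Pr_q\{|q-y|<r_k\}=O((k+\ln n)/n). \tag{5}$$

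For a bounded cell with greatest side $L_1$, choose an $(L_1/4)$-net of $O(1)$ points in its $(L_1/2)$-neighborhood. A closed ball of radius at least $L_1/2$ that meets the cell contains a ball of radius $L_1/2$ that meets it. It therefore has a net point in its interior. So (5) also bounds the probability that a given cell meets the closed ball of radius $r_k$ without being large.

Sum over the $O(n)$ nodes, each of weight at most two. Failure of (3) contributes $O(1)$ to the expectation. Since $\ln n\le hn^{1/h}$, we obtain from (4) that, for every density,

$$E[N]=O\big(k+(hn^{1/h})^{d-1}\big). \tag{6}$$

*The Hard Distribution:* We now turn to arbitrary search trees of height at most $h$. Put

$$\delta=e^{-bh},\qquad \epsilon_s=\delta^{4^{d-s}}\quad(1\le s\le d),\qquad \Lambda=\ln(1/\epsilon_1)=4^{d-1}bh.$$

Here $b\ge6$ is a constant so large that $\delta\Lambda\le1/32$ for all $h$. With a constant $b'$ sufficiently large in terms of $b$ and $d$, put

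$$Z=e^{b'h},\qquad p=(n/Z)^{1/h}=e^{-b'}n^{1/h},\qquad \ell=\tfrac14\delta^2\epsilon_1p^{d-h-1}. \tag{7}$$

Assume that $d\le h\le(\ln n)/(b'+1)$. Then $p\ge e$, and $\ell\ge Z\delta^2\epsilon_1/(4n)\ge2/n$. Call the numbers $1,p^{-1},\dots,p^{-(h-d)}$ and $\ell/4$ the *scales*. There are at most $h$ of them.

Define a distribution $\nu$ on $[-1,1]^d$ as follows. With probability $1/2$, the point $y$ is uniform. Otherwise,

$$y_i=z-\lambda_iV_i,\qquad i=1,\dots,d, \tag{8}$$

where $z,V_1,\dots,V_d$ are uniform on $[0,1]$, each $\lambda_i$ is a uniformly chosen scale, and all choices are independent. Let $\gamma=1/(18n^2)$. The hard distribution $\mu$ is the image of $\nu$ under

$$y_i\longmapsto(4d)^{y_i/\gamma},\qquad i=1,\dots,d. \tag{9}$$

It has a density. We describe samples and cells in the coordinates $y$, in which cells are still boxes.

*Reduction to Intervals:* Write $\prod_iI_i(v)$ for the intersection of the cell of $v$ with $[0,1]^d$, ignoring nodes for which it is empty. Define

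$$U(v)=\Big(\max_i\inf I_i(v),\ \max_i\sup I_i(v)\Big).$$

Call $v$ *wide* if $|U(v)|\ge1/n$. We claim that, for any fixed set of at most $4n$ training samples and any wide node,

$$\Pr_q\{\text{the cell of }v\text{ meets }B(q,r_1)\}\ge2^{-d-2}|U(v)|. \tag{10}$$

Let axis $i$ attain the upper end of $U(v)$. Consider the values $\tau\in U(v)$ farther than $\gamma$ from the lower end and from the $i$th coordinate of every sample. They have measure at least $|U(v)|-(8n+1)\gamma\ge|U(v)|/2$. With probability at least $2^{-d-2}|U(v)|$, the test sample has such a $\tau$ as its $i$th coordinate and has all other coordinates in $[-1,0]$.

Put $R=(4d)^{\tau/\gamma}$ and return to the original coordinates. Every training sample differs from $q$ by at least $R/2$ on axis $i$. The cell contains a point whose $i$th coordinate is $R$ and whose other coordinates, like those of $q$, lie in $(0,R/(4d)]$. This point is closer to $q$ than $R/2$, which proves (10).

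For an interval $J$, define

$$M(v,J)=\sum_u w(u)\,|U(u)\cap J|,$$

where $u$ ranges over the wide nodes of the subtree of $v$, including $v$. This quantity is additive in $J$. By (10),

$$E_q[N]\ge2^{-d-2}M(\text{root},[0,1]). \tag{11}$$

*Regularity of the Samples:* Call the intervals $[a\ell,(a+1)\ell]\subset[0,1]$, for integers $a$, *grid intervals*. Let $W^-$ denote the left half of $W$. Consider all sets

$$A=\bigcup_{W\in\mathcal W}\{y:\ y_i\in W^-\text{ for }i\in S,\quad y_i\in K_i\text{ for }i\notin S\}. \tag{12}$$

Here $S$ is a nonempty set of axes, the $K_i$ are arbitrary intervals, and $\mathcal W$ is a set of grid intervals lying within an interval of length $p^{d-h}$. There are at most $n\,2^{4p/(\delta^2\epsilon_1)}$ choices of $\mathcal W$. Since $\ln n\le hp+b'h$, this class has

$$2\ln(4n\Pi)=O\big(p/(\delta^2\epsilon_1)+hp+b'h\big). \tag{13}$$

Fix training samples for which (3) holds for this class. The rest of the argument is deterministic and applies to every tree.

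*The Inductive Bound:* A *state* consists of a node $v$, a set $S$ of $s\ge1$ *active* axes, an integer $0\le j\le h-d$, an interval $J$, and a nonempty interval $K_i$ and a scale $\lambda_i$ for each $i\notin S$. We require the following.

1. The subtree of $v$ has height at most $t=h-d-j+s$.
2. $0<|J|\le p^{-j}$, and $J\subset I_i(v)$ for each $i\in S$.
3. For each $i\notin S$, we have $K_i\subset I_i(v)$, $\sup K_i\le\inf J$, and $\sup J-\inf K_i\le\lambda_i$.

Put

$$\xi=p^j|J|,\qquad \rho=\prod_{i\notin S}\frac{p|K_i|}{\lambda_i},\qquad \omega=\min(1,\rho/\epsilon_s),$$

$$g_s(\xi)=\ln^+\frac{\min(\xi,1/2)}{\epsilon_s},\qquad \kappa_s=\frac{(hp)^{s-1}}{\Lambda},$$

where $\ln^+=\max(0,\ln)$. Roughly, $g_s$ measures how much further $J$ must be narrowed, and $\omega$ discounts very thin cells. We prove by induction on $t$ that every state satisfies

$$M(v,J)\ge\kappa_s\,\omega\,\big(g_s(\xi)-4t\big)\,|J|. \tag{14}$$

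If $\xi\le\epsilon_s$, the right side is not positive. Otherwise $|J|\ge\epsilon_1p^{d-h}\ge\ell$. Since $U(v)$ contains the interior of $J$, the node $v$ is wide and $M(v,J)\ge|J|$. As $g_s\le\Lambda$, the right side of (14) is at most $\omega(hp)^{s-1}|J|$. We may therefore assume that

$$\xi>\epsilon_s,\qquad \omega(hp)^{s-1}>1. \tag{15}$$

In particular $s\ge2$. Since $t\ge s$, the case $t=1$ is settled.

If $v$ cuts an active axis, its sons divide $J$ into *pieces*, and we ignore those of length zero. Otherwise, regard $J$ as a single piece. For a piece of length $\alpha|J|$, let $J^+$ be the part of $J$ to its right, and write $|J^+|=\beta|J|$. Call the piece *light* if $\alpha<\delta^2/p$, and *heavy* otherwise. Define

$$Q=\sum_{\text{pieces with }\beta\ge\delta}\beta\min(1,p\alpha/\delta^2).$$

*Contribution of the Thin Slabs:* Suppose that $v$ cuts an active axis $i$. Let $u$ be the son belonging to a piece with $\beta\ge\delta$. Form a state at $u$ with active axes $S\setminus\{i\}$, the same $j$, and the interval $J^+$. Take the piece as $K_i$ and take $\lambda_i=p^{-j}$. The new parameters are

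$$t'=t-1,\qquad \xi'=\beta\xi\ge\delta\epsilon_s,\qquad \rho'=\rho\,p\alpha\xi.$$

Since $\epsilon_{s-1}=\epsilon_s^4$ and $\epsilon_s\le\delta$, we have $g_{s-1}(\xi')-4t'\ge h$ and $\omega'\ge\omega\min(1,p\alpha/\delta^2)$. The induction hypothesis and $\kappa_s=hp\,\kappa_{s-1}$ give

$$\sum_uM(u,J^+)\ge\kappa_s\,\omega\,(Q/p)\,|J|. \tag{16}$$

If $v$ does not cut an active axis, then $Q=0$ and we take this sum to be empty.

*The Case $j<h-d$:* Divide each piece into the least number of equal intervals $J'$ of length at most $p^{-j-1}$. Then $\xi'=p^{j+1}|J'|\ge\min(p\alpha\xi,1/2)$, so

$$g_s(\xi')\ge g_s(\xi)-\min\Big(\Lambda,\ln^+\frac1{p\alpha}\Big).$$

Apply the induction hypothesis with $S$, $j+1$, and $J'$ as follows.

- If $v$ cuts an active axis, apply it to the son belonging to the piece.
- If $v$ is terminal, apply it to $v$ itself.
- If $v$ cuts an inactive axis $i$, apply it to every son $u$ whose interval meets $K_i$, replacing $K_i$ by $K_i\cap I_i(u)$. The new values of $\rho$ sum to $\rho$, so those of $\omega$ sum to at least $\omega$.

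A piece is disjoint from its $J^+$, so these contributions can be added to (16). The result is

$$M(v,J)\ge\kappa_s\,\omega\,\big(g_s(\xi)-4(t-1)-L+Q/p\big)|J|, \tag{17}$$

where

$$L=\sum_{\text{pieces}}\alpha\min\Big(\Lambda,\ln^+\frac1{p\alpha}\Big).$$

It remains to show that $L\le Q/p+4$. Among the pieces with $\beta<\delta$, the leftmost contributes at most $1/p\le1$, and the others together contribute at most $\delta\Lambda\le1$. A light piece with $\beta\ge\delta$ contributes at most $\alpha\Lambda\le\alpha\beta/\delta^2$, which is its term in $Q/p$. A heavy piece with $\beta\ge\delta$ contributes at most

$$\alpha\ln^+\frac{\alpha+\beta}{p\alpha}+\alpha\ln\frac1{\alpha+\beta}\le\frac\beta p+\alpha+\int_\beta^{\alpha+\beta}\ln\frac1z\,dz.$$

The first term on the right is its term in $Q/p$. Each of the other two sums to at most one over all pieces. Thus (17) implies (14).

*The Case $j=h-d$:* Now $t=s$. Suppose first that light pieces cover at least half of $J$. Those with $\beta\ge1/4$ then cover a fraction at least $1/4-\delta^2/p\ge1/8$. Hence $Q/p\ge1/(32\delta^2)\ge\Lambda$, and (16) implies (14).

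Otherwise, heavy pieces cover at least half of $J$. Each has length at least $4\ell$, by (7) and (15). Let $\mathcal W$ consist of the grid intervals contained in heavy pieces. Their total length is at least $|J|/4$. Form $A$ as in (12).

A point generated by (8) lies in $A$ if $z$ is in the second quarter of some $W\in\mathcal W$, the active axes have scale $\ell/4$, and each inactive axis has the scale $\lambda_i$ of the state and falls in $K_i$. By condition 3,

$$n\nu(A)\ge\frac n2\cdot\frac{|J|}{16}\,h^{-d}\rho\,p^{s-d}\ge\frac{Z\epsilon_1^2\,\omega\,p^s}{32h^d}. \tag{18}$$

By (15), the last expression is at least $Z\epsilon_1^2p/(32h^{2d})$. For large $b'$, this exceeds four times (13), uniformly in $h$ and $p$. By (3), $n(A)$ is therefore at least one quarter of the last expression in (18).

Take a sample in $A$, with grid interval $W$, and follow it from $v$ to its terminal node $u$. The cut at $v$, if any, does not divide $W$ on an active axis. At most $s-1$ further cuts follow, so some active axis $i$ still has $W\subset I_i(u)$. No coordinate of the sample exceeds the midpoint of $W$. Hence $U(u)$ contains the interior of the right half of $W$, and $u$ is wide.

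Each sample in $A$ thus contributes at least $\ell/2\ge\delta^2\epsilon_1|J|/(8p)$ to $M(v,J)$. For large $b'$,

$$M(v,J)\ge\frac{Z\delta^2\epsilon_1^3}{1024h^d}\,\omega\,p^{s-1}|J|\ge\omega(hp)^{s-1}|J|.$$

This completes the proof of (14).

*The Tradeoff:* Apply (14) at the root, with all axes active, $j=0$, and $J=[0,1]$. Then $\omega=1$ and $g_d(1)-4h\ge h$. By (11),

$$E_q[N]\ge2^{-d-2}\,\frac h\Lambda\,(hp)^{d-1}=\Omega\big((hn^{1/h})^{d-1}\big). \tag{19}$$

Also $N\ge k$ almost surely, since $B(q,r_k)$ meets the root and contains $k-1$ samples. Together with (6), this proves the following.

**Theorem 1:** *For each $d\ge2$ there is $c>0$ such that the following hold whenever $d\le h\le c\ln n$ and $1\le k\le n$.*

*(a) The tree of Section II has height at most $h$ and $O(n)$ nodes. For every density, its expected cost is $O(k+(hn^{1/h})^{d-1})$.*

*(b) There is a density, depending on $n$ and $h$, for which, with probability at least $1-1/n$ over the training samples, every search tree of height at most $h$ has $E_q[N]=\Omega(k+(hn^{1/h})^{d-1})$.*

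For fixed $h$, every block in the proof of (4) has $O(1)$ nodes. That proof then needs only that each node cut a longest side into $O(P)$ intervals. The ordered partition with about $n^{1/d}$ parts per axis does so, because it always cuts an infinite side. Its worst expected cost (2) is therefore $\Theta(k+n^{1-1/d})$, and no other choice of axes or cuts at height $d$ improves this order.

## IV. Further Examples and Conclusions

The density in Theorem 1(b) depends on $n$, exploits the coordinate axes, and has an exponentially large range of scales. We examine these three features below.

*A Single Density:* Let $h_1,h_2,\dots$ take every integer value at least $d$ infinitely often. Choose $n_j\ge e^{j^2}$ with $h_j\le c\ln n_j$, and let $\mu_j$ be the hard distribution for $(n_j,h_j)$. Translate the $\mu_j$ so far apart that the balls $B(q,R/2)$ in the proof of (10) meet no other support. Put $\mu=\sum_{j\ge1}2^{-j}\mu_j$.

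Among $n=2^{j+1}n_j$ samples, between $n_j$ and $4n_j$ come from $\mu_j$, with probability tending to one. Apply (3) to the first $n_j$ of these. Further samples only increase the weights, and (10) allows for them. Hence

$$E[N]=\Omega\big(2^{-j}n_j^{(d-1)/h_j}\big).$$

Thus, under one fixed density and for every fixed $h\ge d$, every rule for building search trees of height at most $h$ has expected cost at least $n^{(d-1)/h-o(1)}$ along an infinite sequence of sample sizes.

*Oblique Cuts and Moderate Densities:* In an *oblique tree*, each node may choose any direction and divide its cell by hyperplanes normal to that direction. The cost is again (2). Constants may now depend on $h$.

**Theorem 2:** *Fix $d\ge2$ and $h\ge1$, and let $m=\lceil h/(d-1)\rceil$. For all large $n$, there is a density under which every rule for building trees of height at most $h$ has $E[N]=\Omega(k+n^{1/m})$, in each of the following settings.*

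*(a) Oblique trees are allowed.*

*(b) Cuts are axis-parallel, and the density must be supported in the unit cube and bounded by $n^{O(1)}$.*

*Proof:* A *cluster* consists of a ball $D$, a smaller concentric ball called its *core*, and a *guard* distribution in $D$. We need the following property. For any $n$ samples and any line through the core, a guard sample $q$ has probability $\Omega(1)$ that $B(q,r_1)$ contains a point of that line in $D$. In (b), only axis-parallel lines are considered. Take the core to be the unit ball.

For (a), choose $a$ uniformly from $1,\dots,2n$, and choose $q$ uniformly subject to $8^a\le|q|\le2\cdot8^a$. Let $D$ have radius $8^{2n+1}$. The shells $8^a/2<|x|<3\cdot8^a$ are disjoint, so at least half of them contain no sample. For those $a$ we have $r_1\ge|q|/2$. The ball $B(q,|q|/2)\subset D$ meets the line whenever $q/|q|$ is within $1/4$ of a unit vector along it.

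For (b), also choose an axis $i$ uniformly, and choose $q$ uniformly in $B(8ae_i,1)$, where $e_i$ is the $i$th unit vector. Let $D$ have radius $16n+4$. For each $i$, at least half of the disjoint balls $B(8ae_i,4)$ contain no sample, and then $r_1\ge3$. Every line through the core in direction $e_i$ passes within distance 2 of $q$.

Now let $p=\lfloor n^{1/m}\rfloor$. Start with one cluster of generation 0. In the core of each cluster of generation $j<m-1$, place $p$ disjoint scaled copies, so that no permitted cutting hyperplane meets more than $d$ of them. In (a), take centers in general position and sufficiently small radii. In (b), take centers along a diagonal and radii of order $1/p$.

Give mass $1/(m+1)$ to the guards of each generation, shared equally among its clusters. Spread the remaining mass uniformly over the cores of the last generation. In (b), all radii are within a factor $n^{O(1)}$ of one another, so scaling into the unit cube gives the required density bound.

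Call a cluster of generation $j$ *intact* if $D$ lies in the cell of a node $v$ whose subtree has height at most $(m-j)(d-1)$. Fix such a $v$. Consider the nodes at most $d-1$ levels below $v$, including $v$, whose cells meet the core. Each such cell is cut from that of $v$ using at most $d-1$ directions. It therefore contains the intersection of $D$ with a line through the core, orthogonal to those directions. In (b), the line can be taken axis-parallel.

Call the intact cluster *costly* if these nodes have total weight at least $p/(2d(m+1))$. A guard sample of a costly cluster has expected cost $\Omega(p)$.

Suppose that an intact cluster with $j<m-1$ is not costly. A subcluster divided within these $d-1$ levels meets the upper bounding hyperplane of the slab of one of the counted nodes. There are fewer than $p/(2d)$ such hyperplanes. At least $p/2$ subclusters are therefore intact.

Let $a_j$ and $f_j$ be the fractions of intact and costly clusters in generation $j$. We have shown that $a_0=1$ and $a_{j+1}\ge(a_j-f_j)/2$. An intact cluster of the last generation is costly if its core holds at least $p/(2(m+1))$ samples. That count is binomial with mean at least $p/(m+1)$, so by Chebyshev's inequality the expected fraction of cores falling short is $O(1/p)$. It follows that

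$$E\Big[\sum_{j=0}^{m-1}f_j\Big]\ge2^{1-m}-O(1/p).$$

Hence $E[N]=\Omega(p)$, and $N\ge k$ as before. ∎

Since $m(d-1)\le h+d-2$, oblique trees of fixed height $h\ge d$ do no better in the worst case, up to a constant factor, than axis-parallel trees with $d-2$ more levels. For $h\ge d$, both parts of Theorem 2 are tight whenever $d-1$ divides $h$, which always holds in the plane. For the other heights we have not determined the exact exponents in these two settings.

In conclusion, the constant cost reported in [3] for uniform and normal samples cannot be extended to all densities by any choice of slabs in a tree of bounded height, as long as nodes are rejected by the distance to their cells. At height $d$, the ordered partition already has the best possible worst-case order. For axis-parallel cuts, further improvement requires more levels, and (1) gives the exact order of the gain up to height $c\ln n$.
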